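# Sharp Efficiency Conditions for Minimax Linear Estimation of Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects are often estimated with weights that minimize a worst-case mean squared error. Qiu (2022) proved that such an estimator is efficient under a product-rate condition and an additional condition that controls its own-observation bias. Assuming a bounded regression function, strict overlap and a sup-norm stable dictionary, we compute this bias to all orders. This replaces the additional condition by one that is necessary and sufficient.

We then consider weights that are minimax over a Sobolev ball, for missing-data means and related functionals. The $d$ covariates have a density bounded above and away from zero on a bounded Lipschitz domain. Let $s_\gamma$, $s_\alpha$ and $s_f$ be the Hölder smoothness of the regression function, the Riesz representer and the design density. With a suitable Sobolev order and penalty, and without debiasing or sample splitting, the estimator is efficient if
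$$s_\alpha+s_\gamma>d/2\quad\text{and}\quad s_\alpha+2s_\gamma+s_*>d.$$
Here $s_*=s_f$ if the functional puts no weight near the boundary, and $s_*=\min(s_f,1)$ otherwise. The earlier requirement corresponds to $s_*=0$. If $s_*\ge s_\alpha$, only the first inequality remains. For the missing-data mean on a cube, both inequalities are also necessary for uniform efficiency of this estimator, among penalties with effective dimension $o(n/\log n)$.

## 1 Introduction

Applied researchers who adjust for covariates often report a weighted mean of the observed outcomes, with weights chosen to keep the worst-case error small. The weights solve one convex program, and their guarantee holds in the sample at hand. When the regression function is not very smooth, however, asymptotic theory recommends debiasing the estimator and splitting the sample. When are these extra steps needed?

We study this question for an average regression functional $\theta_0=\mathbb E[m(W,\gamma_0)]$ and the minimax balancing estimator of Qiu (2022). Suppose that a dictionary of $k$ terms approximates the regression function $\gamma_0$ and the Riesz representer $\alpha_0$ with errors $r_\gamma$ and $r_\alpha$. Let $\xi^2$ bound the squared norm of the normalized dictionary. Under regularity conditions, Theorem 5.1 of Qiu (2022) gives efficiency if
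$$\frac{\xi^2\log k}{n}\to0,\qquad r_\alpha+r_\gamma\to0,\qquad \sqrt n\,r_\alpha r_\gamma\to0, \tag{1.1}$$
and, in addition,
$$\xi^2r_\gamma/\sqrt n\to0. \tag{1.2}$$
For Hölder classes in $d$ dimensions, (1.1) can be met when $s_\alpha+s_\gamma>d/2$. This is the minimal smoothness identified by Robins et al. (2009). Condition (1.2) controls the own-observation bias and adds the requirement $s_\alpha+2s_\gamma>d$.

Our first result identifies this bias. We assume a bounded $\gamma_0$, strict overlap and a sup-norm stable dictionary, which may be infinite. The bias is then the inner product of the approximation error of $\gamma_0$ with an explicit *leverage function* of size $\xi^2/n$. Condition (1.2) uses only the size of that function, but its approximability matters as well. For piecewise affine dictionaries, we show that (1.2) cannot be dropped, even under a uniform design.

Our main result is that a Sobolev dictionary behaves differently. Away from the boundary, its leverage function inherits the smoothness of the design density and the representer, at every order of the expansion. Consider missing-data means and related functionals, with a density bounded above and away from zero on a bounded Lipschitz domain. For these, we replace (1.2) by the weaker condition
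$$k^{-s_*/d}\cdot\xi^2r_\gamma/\sqrt n\to0,$$
where $k\asymp\xi^2$ is now an effective dimension, $r_\gamma=k^{-s_\gamma/d}$, and $s_*$ is as in the abstract. When $s_*\ge s_\alpha$, this condition follows from (1.1). The unchanged finite-sample minimax estimator is then efficient under minimal smoothness. We also prove that the resulting bias bound is exact for the missing-data mean on a cube, including the loss at the boundary.

Two lines of work are closest to ours. The first studies uncorrected estimators, including the finite-sample optimal weights of Li (1982), Donoho (1994), Armstrong and Kolesár (2018, 2021) and Kallus (2020). Hirshberg, Maleki and Zubizarreta (2019) and Kong (2025) prove efficiency of minimax weights when $\gamma_0$ lies in a multiple of the balanced class, which is a Hilbert ball or a Donsker class. On the Hölder scale this requires $s_\gamma>d/2$. Han and Ding (2026) treat sieve imputation under a growth condition that, on the same scale, requires $s_\alpha+s_\gamma>d$. When all three smoothness indices equal $s$, the conditions compare as follows.

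| Result for an uncorrected estimator | Requirement |
|---|---|
| Hirshberg et al. (2019), Kong (2025), Han and Ding (2026) | $s>d/2$ |
| Qiu (2022) | $s>d/3$ |
| This paper, weight allowed at the boundary | $s>\max\{d/4,(d-1)/3\}$ |
| This paper, no weight near the boundary | $s>d/4$ |

The earlier results do not assume a smooth density. Our lower bound shows that our estimator cannot improve on Qiu's requirement without one.

The second line modifies the estimator. Newey and Robins (2018) use cross-fitting and propose a benchmark rate for the remainder. For missing-data means, their spline estimators are shown to attain it only for the Haar basis or under additional smoothness. When $s_*\ge s_\alpha$, our estimator attains it at every order of smoothness. Higher-order influence function estimators are efficient under $s_\alpha+s_\gamma>d/2$ (Robins et al., 2008), even with a rough density (Liu et al., 2017; Liu et al., 2026). They therefore cover designs in which our estimator fails. Our contribution is to determine when no correction is needed.

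Several ingredients have precedents. Leverage biases appear in Cattaneo, Jansson and Ma (2019) and Lei and Ding (2021). Graph counting for expansions of an inverse Gram matrix is used by Liu et al. (2026). Abadie and Imbens (2006) observed that an interior target and a smooth density reduce the bias of matching. We use the equivalent kernel viewpoint of Silverman (1984) and the exponential weights of Combes and Thomas (1973). Measuring the smoothness of an operator by conjugating it with translations is familiar from the theory of pseudodifferential operators (Beals, 1977).

Section 2 illustrates the problem. Section 3 gives the framework and Section 4 the estimator. Section 5 states the asymptotic results. All proofs are in the Appendix.

## 2 Illustration: Estimating a mean with missing outcomes

Let $X$ be uniform on $(0,1)^d$. An outcome is observed when $T=1$, where $T$ is independent of $X$ and $\mathbb P(T=1)=1/2$. Partition the cube into cells of side $h$, with $1/h$ an integer. Fit an affine function in each cell, using the observed outcomes, and average the fitted values over the whole sample. This is Qiu's estimator with a zero penalty. Write $R_n$ for its remainder, defined in (5.1) below.

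**Proposition 2.1.** *Let the regression function be $h^s\cos(2\pi x_1/h)$, where $s>0$, and let the errors have bounded conditional variance. If $h\to0$ and $nh^d/\log n\to\infty$, then*
$$R_n=-\{6\pi^{-2}+o(1)\}\,h^{s-d}/\sqrt n+o_p(1).$$

Here $r_\alpha=0$, $r_\gamma\asymp h^s$ and $\xi^2\asymp h^{-d}$. Thus (1.1) holds, and $R_n=o_p(1)$ exactly when (1.2) holds.

The reason is that leverage is highest near the edges of each cell, and the approximation error can follow the same pattern. A Sobolev penalty has no cells. Its leverage varies only through the design density and the boundary, which is the property that Section 5.2 exploits.

## 3 General framework and related examples

### 3.1 Setup

We observe i.i.d. copies $(Y_i,W_i)$, $i=1,\dots,n$, of $(Y,W)$. Their distribution may depend on $n$, but the constants in our assumptions may not. Let $\gamma_0(w)=\mathbb E[Y\mid W=w]$, $e=Y-\gamma_0(W)$ and $\theta_0=\mathbb E[m(W,\gamma_0)]$, where $m$ is known and linear in its second argument.

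The Riesz representer $\alpha_0$ satisfies $\mathbb E[m(W,g)]=\mathbb E[\alpha_0(W)g(W)]$ for all square integrable $g$. The efficient influence function in the nonparametric model is (Newey, 1994)
$$\phi=m(W,\gamma_0)+\alpha_0(W)e-\theta_0 .$$

### 3.2 Examples

Section 5.1 allows a general $W$. Sections 5.2 and 5.3 use the following model. Let $W=(X,T)$, with $T\in\{0,1\}$ and $X$ in a bounded Lipschitz domain $\mathcal X\subset\mathbb R^d$. Let $f_t$ be the density of $\mathbb P(X\in\cdot\,,T=t)$. The outcome is recorded as zero when $T=0$, so $\gamma_0(x,t)=tg_0(x)$. For known smooth functions $\omega_0,\omega_1,\nu$ on $\mathbb R^d$, let
$$m((x,t),\gamma)=\omega_t(x)\gamma(x,1)+\int_{\mathcal X}\nu(y)\gamma(y,1)\,dy. \tag{3.1}$$
Then $\alpha_0(x,t)=ta_0(x)$, where $a_0=(\omega_0f_0+\omega_1f_1+\nu)/f_1$.

**Example 3.1. Missing data and the average treatment effect.** Take $\omega_0=\omega_1=\omega$ and $\nu=0$. The choice $\omega\equiv1$ gives the population mean, and a compactly supported $\omega$ gives a smoothly trimmed version. An average treatment effect is a difference of two such functionals, one for each arm.

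**Example 3.2. Retargeted mean.** Take $\omega_0=1$ and $\omega_1=\nu=0$. Then $\theta_0/\mathbb P(T=0)$ is the mean outcome in the group $T=0$, and $a_0=f_0/f_1$.

**Example 3.3. Weighted average derivative.** Let $T\equiv1$, $\omega_0=\omega_1=0$ and $\nu=-\partial_1v$, where $v$ is smooth with compact support in $\mathcal X$. For differentiable $g_0$ we get $\theta_0=\int v\,\partial_1g_0$, as in Newey and Robins (2018). Here $a_0=\nu/f_1$.

## 4 The estimator

### 4.1 Minimax optimality

Let $p(w)$ be a dictionary with values in $\mathbb R^k$ or $\ell^2$. Write $\mathbb E_n$ for the sample mean, $\hat G=\mathbb E_n[pp']$ and $\hat P=\mathbb E_n[m(W,p)]$. For $\lambda\ge0$, define
$$\tilde\theta_{BP}=\mathbb E_n[\tilde\alpha(W)Y],\qquad \tilde\alpha=p'(\hat G+\lambda I)^{-1}\hat P.$$
If $\lambda=0$, we take $k<\infty$ and use a generalized inverse when necessary. This is the estimator of Qiu (2022), with an infinite dictionary allowed.

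Suppose that the errors have variance $\sigma^2$ and that $\gamma_0\in\{p'\beta:\|\beta\|\le b\}$. Given $W_1,\dots,W_n$, the worst-case mean squared error of $\mathbb E_n[\alpha Y]$ for $\mathbb E_n[m(W,\gamma_0)]$ is
$$b^2\|\mathbb E_n[\alpha p]-\hat P\|^2+\sigma^2\mathbb E_n[\alpha^2]/n .$$
For $\lambda=\sigma^2/(nb^2)$, the weights $\tilde\alpha(W_i)$ satisfy the first-order conditions of this convex criterion. They are therefore minimax among all weights. Our asymptotic results assume neither constant variance nor that $\gamma_0$ lies in this ball.

### 4.2 Implementation

Equivalently, $\tilde\theta_{BP}=\mathbb E_n[m(W,\hat\gamma)]$, where $\hat\gamma=p'(\hat G+\lambda I)^{-1}\mathbb E_n[pY]$.

In the model (3.1), fix an integer $\mu>d/2$ and give $H^\mu(\mathcal X)$ the squared norm $\sum_{|\iota|\le\mu}\int_{\mathcal X}(\partial^\iota v)^2$. The *Sobolev dictionary* is $p(x,t)=t\varphi(x)$, where $\varphi$ lists an orthonormal basis of this space. The ball above is then a Sobolev ball, and $\hat\gamma$ is a kernel ridge regression. We write $\lambda=h^{2\mu}$ and call $h^{-d}$ the effective dimension.

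## 5 Asymptotic results

We study the remainder
$$R_n=\sqrt n\,(\tilde\theta_{BP}-\theta_0-\mathbb E_n\phi), \tag{5.1}$$
and call the estimator *efficient* if $R_n=o_p(1)$.

**Assumption O.**

1. $\|\gamma_0\|_\infty\le C$ and $\mathbb E[e^2\mid W]\le C$.
2. $m(w,g)=\int g(v)\,m(w,dv)$ for a signed kernel whose variation satisfies $|m|(w,\mathcal W)\le C$ and $\mathbb E[|m|(W,\cdot)]\le C\,\mathbb P(W\in\cdot)$.

Part 2 is a strict overlap condition. It implies $|\alpha_0|\le C$ and $\mathbb E[m(W,g)^2]\le C^2\mathbb E[g^2]$.

**Assumption S.** The operator $A=\mathbb E[pp']+\lambda I$ has a bounded inverse. For some $\xi\ge1$, the kernel $K(w,w')=p(w)'A^{-1}p(w')$ satisfies
$$\sup_wK(w,w)\le\xi^2,\qquad \sup_w\mathbb E|K(w,W)|\le C.$$

**Assumption L.** $\xi^2\log n/n\to0$.

The second bound in Assumption S is the sup-norm stability familiar from spline and wavelet regression (Huang, 2003; Chen and Christensen, 2015). Our boundedness and stability assumptions are stronger than those of Qiu (2022). On the other hand, we need no eigenvalue bounds on $\mathbb E[pp']$, no finite $k$, and no condition $\lambda=o(n^{-1/2})$.

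### 5.1 Asymptotic remainder rate

Let $\mathcal Kg(w)=\mathbb E[K(w,W)g(W)]$, $\gamma_n=\mathcal K\gamma_0$, $\alpha_n=\mathcal K\alpha_0$ and $u=\gamma_0-\gamma_n$. The symmetric form $Q(g,g')=\mathbb E[g\,(g'-\mathcal Kg')]$ satisfies
$$Q(g,g)=\min_\beta\{\mathbb E(g-p'\beta)^2+\lambda\|\beta\|^2\}\ge\mathbb E(g-\mathcal Kg)^2 .$$
From now on, set $r_\alpha^2=Q(\alpha_0,\alpha_0)$ and $r_\gamma^2=Q(\gamma_0,\gamma_0)$.

To define the leverage function, put
$$H(w,w')=m(w,K(\cdot,w'))-\alpha_n(w)K(w,w'),\qquad F_N=H(w_1,w_2)\prod_{l=2}^{N-1}K(w_l,w_{l+1}).$$
For a partition $\sigma$ of $\{1,\dots,N\}$, set the arguments of $F_N$ equal within each block. Fix the block containing $N$ at $w$, and integrate the other blocks against the distribution of $W$. Call the result $J_\sigma(w)$.

For a partition $\pi$ and a set $\mathcal I\subset\{1,\dots,N\}$, let $\pi_{\mathcal I}$ be obtained from $\pi$ by making every element of $\mathcal I$ a singleton. With $L=\lceil\log_2n\rceil$, define
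$$\Lambda_n=\sum_{N=2}^{L}\sum_{\pi}\sum_{\mathcal I}(-1)^{N+|\mathcal I|}\,\frac{n(n-1)\cdots(n-|\pi|+1)}{n^N}\,J_{\pi_{\mathcal I}}, \tag{5.2}$$
where $\pi$ runs over the partitions without singletons. This function is nonrandom and does not depend on $\gamma_0$.

**Theorem 5.1.** *Suppose Assumptions O, S and L hold, and let $B_n=Q(\Lambda_n-\alpha_0,\gamma_0)$. Then:*

*(i) $R_n=\sqrt nB_n+O_p(r_\alpha+r_\gamma+\xi/\sqrt n)$.*

*(ii) Uniformly in $w$, $\Lambda_n(w)=H(w,w)/n+O(1/n+\xi^4/n^2)$, and $\|\Lambda_n\|_\infty\lesssim\xi^2/n$.*

*In particular, if $r_\alpha+r_\gamma\to0$, the estimator is efficient if and only if $\sqrt nB_n\to0$.*

By the Cauchy–Schwarz inequality,
$$|B_n|\le r_\alpha r_\gamma+Q(\Lambda_n,\Lambda_n)^{1/2}\,r_\gamma .$$
Bounding $Q(\Lambda_n,\Lambda_n)^{1/2}$ by $\|\Lambda_n\|_\infty$ gives (1.2). Any better approximation of $\Lambda_n$ weakens that condition.

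Inference needs no further restriction on the growth of $\xi$.

**Theorem 5.2.** *Suppose Assumptions O, S and L hold, $r_\alpha+r_\gamma\to0$ and $\sqrt nB_n\to0$. Suppose also that $\phi^2$ is uniformly integrable and $\mathbb E\phi^2$ is bounded away from zero. Let $\check\alpha$ be $\tilde\alpha$ clipped to $[-\tau_n,\tau_n]$, where $\tau_n\to\infty$ and $\tau_n(r_\gamma+\xi/\sqrt n)\to0$. Put*
$$\hat\Omega=\mathbb E_n\big[\{m(W,\hat\gamma)+\check\alpha(W)(Y-\hat\gamma(W))-\tilde\theta_{BP}\}^2\big].$$
*Then $\sqrt n\,\hat\Omega^{-1/2}(\tilde\theta_{BP}-\theta_0)\xrightarrow{d}N(0,1)$.*

### 5.2 Efficiency over Hölder classes

We now use the model (3.1) and the Sobolev dictionary. Let $\|\cdot\|_s$ be the Hölder norm of order $s$, defined in the Appendix. For $s=0$ it is the sup norm.

**Assumption H.** The distribution belongs to the class $\mathcal P$ defined by
$$C_0^{-1}\le f_1\le C_0,\quad f_0\le C_0,\quad \mathbb E[e^2\mid W]\le C_0,\quad \|g_0\|_{s_\gamma},\ \|a_0\|_{s_\alpha},\ \|f_1\|_{s_f}\le C_0,$$
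where $s_\alpha,s_\gamma>0$ and $s_f\ge0$. The Sobolev order satisfies $\mu>\max\{d/2,s_\alpha,s_\gamma\}$.

**Assumption P.** $\lambda=h^{2\mu}$, where $h\to0$ and $nh^d/\log n\to\infty$.

In the *interior case*, we further require $\omega_1$, $\nu$ and $a_0$ to vanish outside a fixed compact subset of $\mathcal X$. This covers trimmed means, Example 3.3, and Example 3.2 when the target group stays away from the boundary. Set
$$s_*=\begin{cases}s_f&\text{in the interior case},\\ s_f\wedge1&\text{otherwise},\end{cases}\qquad \bar B_n=h^{s_\alpha+s_\gamma}+\frac{h^{s_\gamma+s_*}}{nh^d}.$$

**Theorem 5.3.** *Under Assumptions H and P, uniformly over $\mathcal P$, we have $|B_n|\lesssim\bar B_n$ and*
$$R_n=O_p\Big(\sqrt n\,h^{s_\alpha+s_\gamma}+\frac{h^{s_\gamma+s_*}}{\sqrt n\,h^d}+h^{s_\alpha}+h^{s_\gamma}+\frac1{\sqrt{nh^d}}\Big).$$
*Consequently, some penalty makes $\tilde\theta_{BP}$ efficient uniformly over $\mathcal P$ whenever*
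$$s_\alpha+s_\gamma>d/2\quad\text{and}\quad s_\alpha+2s_\gamma+s_*>d. \tag{5.3}$$

**Remark 5.1.** Suppose $s_*\ge s_\alpha$. Then the first term of the bound dominates the second, and (5.3) reduces to $s_\alpha+s_\gamma>d/2$. With $k=h^{-d}$, the remainder has order
$$\sqrt n\,k^{-(s_\alpha+s_\gamma)/d}+k^{-s_\alpha/d}+k^{-s_\gamma/d}+\sqrt{k/n},$$
which is the benchmark $\Delta_n^*$ of Newey and Robins (2018). The choice $h^d=(\log n)^2/n$ then gives efficiency whenever $s_\alpha+s_\gamma>d/2$. In Example 3.3, a density of smoothness $s$ allows $s_\alpha=s_*=s$.

**Remark 5.2.** A Sobolev ball of fixed radius corresponds to $\lambda\asymp1/n$, that is, $h\asymp n^{-1/(2\mu)}$. The bound then gives efficiency if $s_\alpha+s_\gamma>\mu$ and $\mu+s_\gamma+s_*>d$. Neither $g_0$ nor $a_0$ has to belong to $H^\mu(\mathcal X)$.

### 5.3 Sharpness

**Theorem 5.4.** *Consider Example 3.1 on $\mathcal X=(0,1)^d$. Suppose either that $\omega\equiv1$, so that $s_*=s_f\wedge1$, or that $\omega\not\equiv0$ has compact support in $\mathcal X$, so that $s_*=s_f$. Let Assumptions H and P hold with $C_0$ sufficiently large. Then*
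$$\sup_{\mathcal P}|B_n|\asymp\bar B_n .$$
*The estimator is therefore efficient uniformly over $\mathcal P$ if and only if $\sqrt n\bar B_n\to0$. A penalty with this property and satisfying Assumption P exists if and only if (5.3) holds.*

Theorem 5.4 concerns this estimator and the penalties in Assumption P. It makes no claim about smaller penalties or other estimators.

# Appendix

## Notation

Constants $c,C$ do not depend on $n$, $h$, $N$ or the distribution within the stated class. We write $\mathbb P$ for the distribution of $W$ and $\mathbb P_n$ for its empirical counterpart.

For $s>0$, the norm $\|g\|_s$ on $\mathbb R^d$ adds the sup norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the highest ones. On $\mathcal X$, it is the infimum of this norm over all extensions.

In the model (3.1), we identify $g(x)$ with $tg(x)$. Thus $Q(g,g')=\int_{\mathcal X}g\,(g'-\mathcal Kg')f_1$. We write $a_n=\mathcal Ka_0$. Finally, let
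$$S_N=(-1)^N\int F_N(w_1,\dots,w_N)\,u(w_N)\prod_{l=1}^N(\mathbb P_n-\mathbb P)(dw_l).$$

## A Proofs of main results

### Proof of Theorem 5.1

Let $q=A^{-1/2}p$, $q_m(w)=m(w,q)$ and $D=\mathbb E[qq']-\mathbb E_n[qq']$. Then
$$\|q\|\le\xi,\qquad \|q_m\|\lesssim\xi,\qquad \mathbb E[qq']\preceq I,\qquad A^{-1/2}(\hat G+\lambda I)A^{-1/2}=I-D.$$
By Lemma B.3, we may work on the event $\|D\|\le1/2$. Assumptions O and S imply that $\alpha_n$, $\gamma_n$ and $u$ are bounded.

Put $a=\mathbb E[q_m]=\mathbb E[q\alpha_0]$ and $\beta=\mathbb E[q\gamma_0]$, so that $\alpha_n=q'a$ and $\gamma_n=q'\beta$. Define
$$Z_\alpha=(\mathbb E_n-\mathbb E)[q_m-q\alpha_n],\qquad Z_\gamma=(\mathbb E_n-\mathbb E)[q(Y-\gamma_n)].$$
Both have mean squared norm $O(\xi^2/n)$. We have $\mathbb E_n[q_m]=(I-D)a+Z_\alpha$ and $\mathbb E_n[qY]=(I-D)\beta+Z_\gamma$. Hence
$$\tilde\alpha-\alpha_n=q'(I-D)^{-1}Z_\alpha,\qquad \hat\gamma-\gamma_n=q'(I-D)^{-1}Z_\gamma, \tag{A.1}$$
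and
$$\tilde\theta_{BP}=a'\beta+(\mathbb E_n-\mathbb E)[m(W,\gamma_n)+\alpha_n(Y-\gamma_n)]+Z_\alpha'(I-D)^{-1}Z_\gamma. \tag{A.2}$$

The first term of (A.2) is $\mathbb E[\alpha_0\gamma_n]=\theta_0-Q(\alpha_0,\gamma_0)$. The second differs from $\mathbb E_n\phi$ by
$$(\mathbb E_n-\mathbb E)[\alpha_nu-m(W,u)+(\alpha_n-\alpha_0)e],$$
whose variance is $O((r_\alpha^2+r_\gamma^2)/n)$.

For the third term, write $Z_\gamma=\mathbb E_n[qe]+Z_u$, where $Z_u=(\mathbb E_n-\mathbb E)[qu]$. Given the $W_i$, the contribution of $\mathbb E_n[qe]$ has mean zero. Since $\mathbb E_n[qq']\preceq I-D$, its conditional variance is at most $C\|Z_\alpha\|^2/n$. It is therefore $O_p(\xi/n)$.

Next, $Z_\alpha'D^{N-2}Z_u=S_N$. The Neumann series gives
$$\Big|Z_\alpha'(I-D)^{-1}Z_u-\sum_{N=2}^LS_N\Big|\le2^{2-L}\|Z_\alpha\|\,\|Z_u\|=O_p(\xi^2/n^2).$$
By Lemma B.2, $\sum_{N=2}^LS_N=Q(\Lambda_n,\gamma_0)+O_p(\xi/n)$. This proves (i).

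The term of (5.2) with $N=2$ and $\mathcal I=\emptyset$ is $H(w,w)/n$. Statement (ii) follows from Lemma B.2(i) and (ii). ∎

### Proof of Proposition 2.1

Let $z\in[-1,1]^d$ be the rescaled position of $x$ in its cell. For $t=1$, we have $K(w,w)=2h^{-d}(1+3\|z\|^2)$. The kernel vanishes across cells, so Assumptions O, S and L hold with $\xi^2\asymp h^{-d}$.

Since $\alpha_n=\alpha_0=2t$, we have $r_\alpha=0$ and $H(w,w)=-K(w,w)$. The regression function equals $-h^s\cos(\pi z_1)$, which is orthogonal to affine functions in each cell. Thus $u=\gamma_0$, and
$$\mathbb E[H(W,W)u(W)]=3h^{s-d}\int_0^1z^2\cos(\pi z)\,dz=-6\pi^{-2}h^{s-d}.$$
Theorem 5.1 gives the result. ∎

### Proof of Theorem 5.2

Theorem 5.1 and the Lindeberg central limit theorem reduce the claim to $\hat\Omega-\mathbb E\phi^2=o_p(1)$. Uniform integrability gives $\mathbb E_n\phi^2-\mathbb E\phi^2=o_p(1)$. It therefore suffices to show that each term of
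$$m(W,\hat\gamma-\gamma_0)+(\check\alpha-\alpha_0)e-\check\alpha(\hat\gamma-\gamma_0)-(\tilde\theta_{BP}-\theta_0)$$
has empirical mean square $o_p(1)$. This is immediate for the last term.

By (A.1) and Markov's inequality,
$$\mathbb E_n(\hat\gamma-\gamma_0)^2=O_p(r_\gamma^2+\xi^2/n),\qquad \mathbb E_n(\tilde\alpha-\alpha_0)^2=O_p(r_\alpha^2+\xi^2/n).$$
The first bound and $|\check\alpha|\le\tau_n$ handle the third term. For the second term, note that $|\check\alpha-\alpha_0|\le|\tilde\alpha-\alpha_0|$ for large $n$, and condition on the $W_i$.

Finally, Assumption O gives $\|\mathbb E[q_mq_m']\|\lesssim1$, so $\|\mathbb E_n[q_mq_m']\|=O_p(1)$ by Lemma B.3. By (A.1), $\mathbb E_n[m(W,\hat\gamma-\gamma_n)^2]=O_p(\xi^2/n)$. Also $\mathbb E_n[m(W,u)^2]=O_p(r_\gamma^2)$. This handles the first term. ∎

### Proof of Theorem 5.3

Assumption H implies Assumption O. By Lemma C.1, Assumptions S and L hold with $\xi^2\asymp h^{-d}$. Lemma C.2 gives $r_\alpha\lesssim h^{s_\alpha}$ and $r_\gamma\lesssim h^{s_\gamma}$, and hence $|Q(\alpha_0,\gamma_0)|\lesssim h^{s_\alpha+s_\gamma}$. Lemma C.3, with $s=s_f\wedge s_\alpha$, gives
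$$|Q(\Lambda_n,\gamma_0)|\lesssim\frac{h^{s_\gamma+(s_*\wedge s_\alpha)}}{nh^d}\lesssim\bar B_n .$$
The remainder bound now follows from Theorem 5.1. All constants are uniform over $\mathcal P$.

Under (5.3), take $h=n^{-1/\{2(s_\alpha+s_\gamma)\}-\epsilon}$ with a small $\epsilon>0$. Then Assumption P holds and $\sqrt n\bar B_n\to0$. ∎

### Proof of Theorem 5.4

We construct one family of distributions for each source of bias. In all three, $Y=T\{g_0(X)+\varepsilon\}$ with independent standard normal noise.

Let $\mathsf L=\sum_{|\iota|\le\mu}(-1)^{|\iota|}\partial^{2\iota}$. For $v\in C_c^\infty(\mathcal X)$, put $g_0=v+\lambda\mathsf Lv/f_1$. Integration by parts shows that $v$ solves the normal equations for $\mathcal Kg_0$. Hence
$$u=\lambda\mathsf Lv/f_1,\qquad Q(z,g_0)=\lambda\int z\,\mathsf Lv. \tag{A.3}$$
In each construction, $\|\partial^\iota g_0\|_\infty\lesssim h^{s_\gamma-|\iota|}$, so $\|g_0\|_{s_\gamma}\lesssim1$. For a fixed smooth $z$, a second integration by parts gives
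$$Q(z,g_0)=O(h^{2\mu+s_\gamma})=o(h^{s_\alpha+s_\gamma}). \tag{A.4}$$

For Steps 1 and 2, let $\zeta=2\pi\lceil1/h\rceil$ and choose $\chi\in C_c^\infty(\mathcal X)$ with $\int\chi\omega>0$. Take $v=h^{s_\gamma}\chi\cos(\zeta x_1)$. Then $u$ is supported in $\operatorname{supp}\chi$, and, uniformly in $x$,
$$\lambda\mathsf Lv=h^{s_\gamma}\{(2\pi)^{2\mu}\chi\cos(\zeta x_1)+o(1)\}.$$
Consequently,
$$Q(\omega\cos(\zeta x_1),g_0)=\{c_1+o(1)\}h^{s_\gamma},\qquad c_1=\tfrac12(2\pi)^{2\mu}\textstyle\int\chi\omega>0. \tag{A.5}$$

**Step 1: the product bias.** Let $f_1=1/2$ and $f_0=\{1+h^{s_\alpha}\cos(\zeta x_1)\}/2$. Then $a_0=\omega\{2+h^{s_\alpha}\cos(\zeta x_1)\}$. By (A.4) and (A.5), $Q(a_0,g_0)\asymp h^{s_\alpha+s_\gamma}$. Lemma C.3, with $s=s_\alpha$ and compactly supported $u$, gives $Q(\Lambda_n,\gamma_0)=o(h^{s_\alpha+s_\gamma})$. Thus
$$\sup_{\mathcal P}|B_n|\gtrsim h^{s_\alpha+s_\gamma}.$$

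**Step 2: the design density.** We may assume $s_f<s_\alpha$, since otherwise $h^{s_\gamma+s_f}/(nh^d)$ is covered by Step 1. Let
$$f_0=f_1=\{1+\epsilon\cos(\zeta x_1)\}/2,\qquad \epsilon=\epsilon_0h^{s_f},$$
where $\epsilon_0>0$ is a small constant. Then $a_0=2\omega$, and Lemma C.2 gives $a_n=2\omega+O(h^\mu)$.

Let $\kappa^\circ(x-y)$ be the whole-space kernel of Appendix C for the constant density $1/2$. Its Fourier transform is
$$\hat\kappa^\circ(\vartheta)=\Big\{\tfrac12+h^{2\mu}\sum_{|\iota|\le\mu}\vartheta^{2\iota}\Big\}^{-1}. \tag{A.6}$$
Lemma C.1(ii) and the series (C.3) give, uniformly on $\operatorname{supp}\chi$,
$$h^d\kappa(x,x)=c_h-\tfrac12\epsilon c_h'\cos(\zeta x_1)+O(\epsilon^2+h^\mu).$$
Here $c_h=h^d\kappa^\circ(0)$ and
$$c_h'=h^d\int\kappa^\circ(y)^2\cos(\zeta y_1)\,dy=\frac{h^d}{(2\pi)^d}\int\hat\kappa^\circ(\vartheta)\,\hat\kappa^\circ(\zeta\mathbf e_1-\vartheta)\,d\vartheta ,$$
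where $\mathbf e_1$ is the first unit vector. The function (A.6) is positive, and it is bounded below on any ball of radius $O(1/h)$. Hence $c_h'\gtrsim1$.

The function $H_0=(\omega-a_n)\kappa(x,x)$ of Lemma C.3 therefore satisfies
$$h^dH_0=-c_h\omega+\tfrac12\epsilon c_h'\,\omega\cos(\zeta x_1)+O(\epsilon^2+h^\mu)$$
on $\operatorname{supp}\chi$. For small $\epsilon_0$, (A.3)–(A.5) and $s_f<\mu$ imply $Q(h^dH_0,g_0)\gtrsim h^{s_\gamma+s_f}$. Lemma C.3 and (A.4) now give
$$|B_n|\ge c\,\frac{h^{s_\gamma+s_f}}{nh^d}-o(h^{s_\alpha+s_\gamma}).$$

**Step 3: the boundary.** Let $\omega\equiv1$ and $f_0=f_1=1/2$. Write $x=(x_1,x_\perp)$ and take
$$v=h^{s_\gamma}\psi(x_1/h)\chi(x_\perp),$$
where $\psi\in C_c^\infty(0,\infty)$, $0\le\chi\in C_c^\infty((0,1)^{d-1})$ and $\int\chi=1$. If $d=1$, omit $\chi$. For $0<t<1/h$, define
$$\Psi_h(t)=\int h^d\kappa\big((ht,x_\perp),(ht,x_\perp)\big)\chi(x_\perp)\,dx_\perp ,$$
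and set $\Psi_h(t)=0$ for larger $t$. Since $a_n=2+O(h^\mu)$, (A.3) yields
$$Q(h^dH_0,g_0)=(-1)^{\mu+1}h^{s_\gamma+1}\Big\{\int\Psi_h\psi^{(2\mu)}+o(1)\Big\}. \tag{A.7}$$

The functions $\Psi_h$ are uniformly bounded. Every subsequence therefore has a further subsequence with a weak-$*$ limit $\Psi$ in $L^\infty(0,\infty)$. We show that $\Psi$ is not a polynomial.

By (A.6) and dominated convergence, $h^d\kappa^\circ(hz)$ converges uniformly to a continuous function $\kappa^*(z)$ with $\kappa^*(0)>0$. Lemma C.1(ii) then gives
$$|\Psi(t)-\kappa^*(0)|\le C\exp(-ct).$$

On the other hand, $\kappa(x,x)=\sup_g g(x)^2/\mathcal E_{\mathcal X}(g,g)$. Take $g=\kappa^\circ(\cdot-(0,x_\perp))$. This function is even in its first coordinate, so
$$\mathcal E_{\mathcal X}(g,g)\le\tfrac12\mathcal E_{\mathbb R^d}(g,g)=\tfrac12\kappa^\circ(0).$$
It follows that $\Psi(t)\ge2\kappa^*(t\mathbf e_1)^2/\kappa^*(0)$, which exceeds $\frac32\kappa^*(0)$ near zero.

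Thus $\Psi$ is bounded and not constant, so it is not a polynomial. Some $\psi$ therefore has $\int\Psi\psi^{(2\mu)}\ne0$, and we rescale it so that the distribution lies in $\mathcal P$. By (A.4), (A.7) and Lemma C.3 with $s=1$,
$$|B_n|\ge c\,\frac{h^{s_\gamma+1}}{nh^d}-o(h^{s_\alpha+s_\gamma})$$
along the subsequence.

**Step 4: conclusion.** Steps 1–3 exclude any subsequence along which $\sup_{\mathcal P}|B_n|/\bar B_n\to0$. Together with Theorem 5.3, this gives $\sup_{\mathcal P}|B_n|\asymp\bar B_n$. Theorem 5.1 then gives the criterion for uniform efficiency.

Suppose finally that $\sqrt n\bar B_n\to0$. If $s_\alpha+s_\gamma\le d/2$, then $nh^d\le(\sqrt n\,h^{s_\alpha+s_\gamma})^2\to0$, contrary to Assumption P. If $s_\alpha+2s_\gamma+s_*\le d$, the product of the two terms of $\sqrt n\bar B_n$ is at least one, again a contradiction. Hence (5.3) is necessary. ∎

## B Additional lemmas supporting Theorem 5.1

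**Lemma B.1.** *Consider a connected multigraph with $\mathsf v$ vertices and $\mathsf e$ edges, with loops allowed and one vertex chosen as the root. Attach a variable to each vertex and a kernel to each edge. Suppose each kernel is bounded by $M\xi^2$ and has absolute integral at most $M$ in either argument. Then the absolute product of the kernels, integrated over the non-root variables, is at most $M^{\mathsf e}\xi^{2(\mathsf e-\mathsf v+1)}$.*

*Proof.* Choose a spanning tree. Bound each of the other $\mathsf e-\mathsf v+1$ kernels by $M\xi^2$, and integrate out the leaves of the tree one at a time. ∎

**Lemma B.2.** *Suppose Assumptions O, S and L hold. Write (5.2) as $\sum_jc_jJ_{\sigma_j}$, where $\sigma_j$ partitions $N_j$ elements, and let $\ell_j=N_j-|\sigma_j|$.*

*(i) For each fixed $M$, we have $\sum_j|c_j|M^{N_j}\xi^{2\ell_j}\lesssim\xi^2/n$. If the term $H(w,w)/n$ is omitted, the sum is $O(1/n+\xi^4/n^2)$.*

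*(ii) $\|J_{\sigma_j}\|_\infty\le C^{N_j}\xi^{2\ell_j}$.*

*(iii) $\sum_{N=2}^L\mathbb ES_N=Q(\Lambda_n,\gamma_0)$ and $\sum_{N=2}^L\operatorname{var}(S_N)^{1/2}\lesssim\xi/n$.*

*Proof. Statement (i).* The number of partitions of $N$ elements into $V$ blocks is at most $\binom NVV^{N-V}\le2^NN^{N-V}$. A partition $\pi$ without singletons has $|\pi|\le N/2$, and $|\pi_{\mathcal I}|\ge|\pi|$. For large $n$, the terms with a given $N$ therefore contribute at most
$$(4M)^N\sum_{V\le N/2}(N\xi^2/n)^{N-V}\le2(4M)^N(N\xi^2/n)^{\lceil N/2\rceil}.$$
Since $L\xi^2/n\to0$, the sum over $3\le N\le L$ is $O(\xi^4/n^2)$. For $N=2$, the three terms with $\mathcal I\ne\emptyset$ have $\ell_j=0$ and $|c_j|=1/n$. The remaining term is $H(w,w)/n$.

*Statement (ii).* By Assumptions O and S, both $K$ and $H$ satisfy the conditions of Lemma B.1 with a constant $M$. Identifying the vertices of a path according to $\sigma$ gives a connected graph with $N-1$ edges and $|\sigma|$ vertices. Apply Lemma B.1.

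*Statement (iii).* Write $S_N=(-1)^Nn^{-N}\sum_{\mathbf i}\Gamma_{\mathbf i}$, where $\mathbf i\in\{1,\dots,n\}^N$ and
$$\Gamma_{\mathbf i}=\int F_N\,u(w_N)\prod_l(\delta_{W_{i_l}}-\mathbb P)(dw_l).$$
Let $\pi$ record which indices in $\mathbf i$ coincide. If $\pi$ has a singleton, then $\mathbb E\Gamma_{\mathbf i}=0$. Otherwise, expanding the product gives
$$\mathbb E\Gamma_{\mathbf i}=\sum_{\mathcal I}(-1)^{|\mathcal I|}\mathbb E[J_{\pi_{\mathcal I}}u].$$
Counting the tuples with each pattern proves the formula for the mean.

For the variance, let $\pi$ record the coincidences among the $2N$ entries of $(\mathbf i,\mathbf j)$. The covariance of $\Gamma_{\mathbf i}$ and $\Gamma_{\mathbf j}$ is zero unless $\pi$ has no singleton and some block meets both tuples. In that case, $\mathbb E[\Gamma_{\mathbf i}\Gamma_{\mathbf j}]$ and $\mathbb E\Gamma_{\mathbf i}\,\mathbb E\Gamma_{\mathbf j}$ are each signed sums of $4^N$ graph integrals. Each graph consists of two paths, with $2N-2$ edges in total, whose vertices are identified according to a refinement $\sigma$ of $\pi$.

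If the graph is connected, then $|\sigma|\ge|\pi|$. If it has two components, then $\sigma\ne\pi$, so $|\sigma|\ge|\pi|+1$. Since $u$ is bounded, Lemma B.1 bounds the integral by $C^N\xi^{2(2N-1-|\pi|)}$ in both cases. Therefore
$$\operatorname{var}(S_N)\le C^N\xi^{-2}\sum_{V\le N}(2N\xi^2/n)^{2N-V}\le\xi^{-2}(C'N\xi^2/n)^N .$$
Take square roots and sum over $2\le N\le L$, using $L\xi^2/n\to0$. ∎

**Lemma B.3.** *Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb R^k$ or $\ell^2$, with $\|z_i\|\le\xi$ and $\|\mathbb E[zz']\|\le1$. Under Assumption L, $\|\mathbb E_n[zz']-\mathbb E[zz']\|\le1/2$ with probability tending to one.*

*Proof.* We use Tropp (2015, Theorem 7.7.1). It states that independent, centered, symmetric matrices with $\|X_i\|\le M$ and $\sum_i\mathbb EX_i^2\preceq V$ satisfy
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Mt/3}\Big)$$
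for $t\ge\|V\|^{1/2}+M/3$.

Apply this to $X_i=\pm(z_iz_i'-\mathbb E[zz'])/n$, with $M=\xi^2/n$ and $V=M(\mathbb E[zz']+\mathbf e_1\mathbf e_1')$. The failure probability is at most $C\xi^2\exp(-cn/\xi^2)$, which tends to zero. The bound is free of the dimension, so it extends to $\ell^2$ by truncating coordinates. ∎

## C Additional lemmas supporting Theorems 5.3 and 5.4

Let $U$ be $\mathcal X$ or $\mathbb R^d$, let $h\le1$, and let $f$ be measurable and lie between two positive constants. Define
$$\mathcal E_U(v,v')=\int_Uvv'f+h^{2\mu}\sum_{|\iota|\le\mu}\int_U\partial^\iota v\,\partial^\iota v',\qquad \|v\|_{h}^2=\sum_{|\iota|\le\mu}h^{2|\iota|}\int_U(\partial^\iota v)^2 .$$

A bounded Lipschitz domain has a single linear extension operator $\mathsf E$ that is bounded from $H^j(\mathcal X)$ to $H^j(\mathbb R^d)$ for every integer $j\ge0$ (Stein, 1970, Chapter VI, Theorem 5). Combining it with Plancherel's identity and the rescaled Sobolev embedding on $\mathbb R^d$ gives
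$$\mathcal E_U(v,v)\asymp\|v\|_h^2,\qquad \|v\|_\infty\lesssim h^{-d/2}\|v\|_h,\qquad \|\mathsf Ev\|_h\lesssim\|v\|_h. \tag{C.1}$$

Define the symmetric kernel $\kappa_U$ by $\mathcal E_U(\kappa_U(x,\cdot),v)=v(x)$ for all $v\in H^\mu(U)$. For $f=f_1$, write $\kappa=\kappa_{\mathcal X}$. Then $K((x,t),(y,t'))=tt'\kappa(x,y)$. Write $\kappa_\infty=\kappa_{\mathbb R^d}$ when $f_1$ is extended to a function between two positive constants. Let $\varrho(x)$ be the distance from $x$ to $\mathbb R^d\setminus\mathcal X$.

**Lemma C.1.** *(i) We have $|\kappa_U(x,y)|\lesssim h^{-d}\exp(-c|x-y|/h)$ and*
$$\sum_{|\iota|\le\mu}h^{2|\iota|}\int_U\exp(2c|x-y|/h)\,|\partial_y^\iota\kappa_U(x,y)|^2\,dy\lesssim h^{-d}.$$

*(ii) Extend $\kappa$ by zero outside $\mathcal X^2$. For all $x,y\in\mathbb R^d$,*
$$|\kappa(x,y)-\kappa_\infty(x,y)|\lesssim h^{-d}\exp\{-c(|x-y|+\varrho(x))/h\}.$$

*Proof. Statement (i).* For $R\ge1$ and a small $\epsilon>0$, put
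$$\rho(y)=\epsilon R\tanh\Big(R^{-1}\sqrt{1+|y-x|^2/h^2}\Big).$$
This function is bounded, $\rho(x)\le\epsilon$, and $|\partial^\iota\rho|\le C\epsilon h^{-|\iota|}$ for $1\le|\iota|\le\mu$, uniformly in $R$.

Let $v=\exp(\rho)\kappa_U(x,\cdot)$. By Leibniz' rule and (C.1), for $\epsilon$ small enough,
$$c\|v\|_h^2\le\mathcal E_U(v,v)-C\epsilon\|v\|_h^2\le\mathcal E_U\big(\exp(-\rho)v,\exp(\rho)v\big)=\exp(\rho(x))\,v(x)\lesssim h^{-d/2}\|v\|_h .$$
Hence $\|v\|_h\lesssim h^{-d/2}$ and $\|v\|_\infty\lesssim h^{-d}$. Apply Leibniz' rule to $\exp(-\rho)v$ and let $R\to\infty$.

*Statement (ii).* If $x\notin\mathcal X$, then $\varrho(x)=0$. If $y\notin\mathcal X$, then $|x-y|\ge\varrho(x)$. In either case the claim follows from (i).

For $x\in\mathcal X$, let $v=\kappa(x,\cdot)-\kappa_\infty(x,\cdot)$ on $\mathcal X$. The two reproducing identities and (i) give
$$\mathcal E_{\mathcal X}(v,v)=\mathcal E_{\mathbb R^d\setminus\mathcal X}\big(\kappa_\infty(x,\cdot),\mathsf Ev\big)\lesssim h^{-d/2}\exp(-c\varrho(x)/h)\,\|v\|_h .$$
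Thus $\|v\|_\infty\lesssim h^{-d}\exp(-c\varrho(x)/h)$. Take the geometric mean of this bound and the bound from (i). ∎

**Lemma C.2.** *For $0<s\le\mu$, we have $Q(g,g)\lesssim h^{2s}\|g\|_s^2$ and $\|g-\mathcal Kg\|_\infty\lesssim h^s\|g\|_s$.*

*Proof.* Let $\|g\|_s=1$. Convolve an extension of $g$, at scale $h$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\mu$. The result $v$ satisfies
$$\|g-v\|_\infty\lesssim h^s,\qquad \|\partial^\iota v\|_\infty\lesssim h^{-(|\iota|-s)_+}.$$
Inserting $v$ in the variational formula for $Q$ proves the first bound.

By Lemma C.1(i) and the Cauchy–Schwarz inequality, $\int|\partial_y^\iota\kappa(x,y)|\,dy\lesssim h^{-|\iota|}$. Therefore
$$|v(x)-\mathcal Kv(x)|=h^{2\mu}\Big|\sum_{|\iota|\le\mu}\int\partial_y^\iota\kappa(x,y)\,\partial^\iota v(y)\,dy\Big|\lesssim h^s .$$
Since $\mathcal K$ is bounded in the sup norm, the second bound follows. ∎

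The next lemma is the main step.

**Lemma C.3.** *Suppose Assumptions H and P hold, and $\|f_1\|_s+\|a_0\|_s\lesssim1$ for some $0\le s\le\mu$. Let $\bar s=s$ in the interior case, or if $u$ vanishes outside a fixed compact subset of $\mathcal X$. Otherwise let $\bar s=s\wedge1$. Put $H_0(x)=\{\omega_1(x)-a_n(x)\}\kappa(x,x)$. Then*
$$|Q(\Lambda_n,\gamma_0)|\lesssim\frac{h^{s_\gamma+\bar s}}{nh^d},\qquad Q(\Lambda_n,\gamma_0)=\frac{Q(H_0,g_0)}n+o\Big(\frac{h^{s_\gamma+\bar s}}{nh^d}\Big).$$

*Proof.* **Step 1: reduction to graph integrals.** In the model (3.1),
$$H(w,w')=t'\{\omega_t(x)-ta_n(x)\}\kappa(x,x')+t'\int\nu(y)\kappa(y,x')\,dy .$$
The last term does not depend on $w$, so $(\mathbb P_n-\mathbb P)(dw_1)$ annihilates it. Deleting it changes neither $S_N$ nor $Q(\Lambda_n,\gamma_0)=\sum_N\mathbb ES_N$. We delete it, after which the leading term of (5.2) is $H_0/n$.

Now sum over the values of $t$ in $J_\sigma$. Every block other than $\{1\}$ forces $t=1$. The block containing position $1$ carries the factor $\omega_1-a_n$, unless it is the singleton $\{1\}$, in which case it carries $a_0-\nu/f_1-a_n$. Writing $a_n(x)=\int\kappa(x,y)a_0(y)f_1(y)\,dy$ attaches one new leaf to the graph.

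It follows that $J_\sigma(x,1)$ is a signed sum of at most three functions of the form
$$J(x)=\int z(x_{j_0})\prod_{\text{edges }(j,j')}\kappa(x_j,x_{j'})\prod_{j\ne\text{root}}f_1(x_j)\,dx_j,\qquad z\in\{\omega_1,\ a_0,\ \nu/f_1\}. \tag{C.2}$$
The root variable is $x$, and $j_0$ is a marked vertex. The graph is connected, has at most $N$ edges, and satisfies $\mathsf e-\mathsf v+1=\ell:=N-|\sigma|$.

By Lemma B.2(i), both claims follow once we show that
$$|Q(J,g_0)|\le C^Nh^{-d\ell}h^{s_\gamma+\bar s}.$$
For $s=0$, this follows from Lemmas B.1 and C.2. From now on let $s>0$.

Extend $f_1$ and $z$ to $\mathbb R^d$ with bounded $\|\cdot\|_s$ norms. Composing with a smooth function keeps $f_1$ between positive constants. In the interior case, a fixed cutoff makes $z$ vanish wherever $\varrho<\varrho_0$, for some $\varrho_0>0$. Otherwise set $\varrho_0=0$. Let $J_\infty$ be (C.2) with the kernel $\kappa_\infty$ and with integration over $\mathbb R^d$.

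**Step 2: $J_\infty$ is smooth.** For a kernel $\Xi$ on $\mathbb R^d$, let
$$\|\Xi\|_*=\max\Big\{h^d\sup|\Xi|,\ \sup_x\int|\Xi(x,y)|\,dy,\ \sup_y\int|\Xi(x,y)|\,dx\Big\}.$$
Write $\Xi\eta\Xi'$ for the kernel $\int\Xi(x,y)\eta(y)\Xi'(y,x')\,dy$. Then
$$\|\Xi\eta\Xi'\|_*\le\|\Xi\|_*\|\eta\|_\infty\|\Xi'\|_*,$$
and $\|\kappa_\infty\|_*\lesssim1$ by Lemma C.1. Hence there is a constant $\epsilon_1>0$ such that
$$\kappa^\eta=\sum_{j\ge0}\kappa_\infty(-\eta\kappa_\infty)^j \tag{C.3}$$
is holomorphic in the bounded complex function $\eta$ on $\|\eta\|_\infty<2\epsilon_1$, with $\|\kappa^\eta\|_*\lesssim1$.

For real $\eta$ and small $\epsilon_1$, $\kappa^\eta$ is the kernel belonging to $f_1+\eta$. Indeed, the reproducing identities show that this kernel $\kappa'$ solves $\kappa'=\kappa_\infty-\kappa_\infty\eta\kappa'$, and iterating gives (C.3).

Fix $x$. Let $\Phi_x(\eta,z)$ be the whole-space integral (C.2) with kernel $\kappa^\eta$ and density $f_1+\eta$. It is holomorphic in $\eta$ and linear in $z$. By Lemma B.1,
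$$|\Phi_x(\eta,z)|\le C^Nh^{-d\ell}\|z\|_\infty .$$
By Cauchy's inequalities, its derivatives of order at most $\lceil s\rceil$ are bounded by $C^Nh^{-d\ell}$ when $\|\eta\|_\infty\le\epsilon_1$ and $\|z\|_\infty\lesssim1$.

The Sobolev norm on $\mathbb R^d$ is translation invariant. Thus, for $|y|$ below a constant that does not depend on $n$,
$$J_\infty(x+y)=\Phi_x\big(f_1(\cdot+y)-f_1,\ z(\cdot+y)\big).$$
The maps $y\mapsto f_1(\cdot+y)$ and $y\mapsto z(\cdot+y)$ are Hölder of order $s$ with values in the space of bounded functions, and their Hölder norms are bounded. The chain rule gives $\|J_\infty\|_s\le C^Nh^{-d\ell}$. Lemma C.2 and the Cauchy–Schwarz inequality for $Q$ then yield
$$|Q(J_\infty,g_0)|\le C^Nh^{-d\ell}h^{s_\gamma+s}. \tag{C.4}$$

**Step 3: the boundary layer.** In (C.2), replace $\kappa$ by $\kappa_\infty$ one edge at a time. This writes $J-J_\infty$ as a sum of at most $N$ terms. By Lemma C.1, each integrand is bounded by
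$$C^Nh^{-d\mathsf e}\,|z(x_{j_0})|\exp\{-c(\Sigma+\varrho(x_j))/h\}$$
for some vertex $j$, where $\Sigma$ is the total length of the edges.

The graph is connected and $\varrho$ is 1-Lipschitz. So, wherever $z(x_{j_0})\ne0$,
$$\Sigma+\varrho(x_j)\ge\max\{\varrho(x),\varrho_0\}.$$
Use half of the exponent for this inequality and the other half in Lemma B.1. We obtain
$$|J(x)-J_\infty(x)|\le C^Nh^{-d\ell}\exp\{-c'(\varrho(x)+\varrho_0)/h\}.$$

For a bounded Lipschitz domain, $\int_{\mathcal X}\exp(-c'\varrho/h)\lesssim h$. Lemma C.2 gives $\|u\|_\infty\lesssim h^{s_\gamma}$. Hence
$$|Q(J-J_\infty,g_0)|=\Big|\int_{\mathcal X}(J-J_\infty)\,u\,f_1\Big|\le C^Nh^{-d\ell}h^{s_\gamma+1}.$$
If $\varrho_0>0$, or if $u$ vanishes outside a fixed compact set, this bound gains a factor $\exp(-c''/h)$. Together with (C.4), this proves the lemma. ∎
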